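# Learning Noisy Binary Relations in Polynomial Time: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relation between $n$ objects and $m$ attributes is often close to one in which the objects fall into $k$ types. We study online prediction of such a relation, measuring regret against the best binary matrix with $k$ distinct rows. Since the work of Goldman and Warmuth, efficient algorithms for this problem have been polynomially worse than exponential-time ones. For $m^{t-1}<n\le m^t$ with $t$ fixed, we give a polynomial-time algorithm with regret $O(n\sqrt{ms^*\log m})$, where

$$s^*=\frac{km}{n}+\min\Big\{k^{1/(t-1)},\ \sqrt m\,(k^2/n)^{1/(2t)},\ \sqrt m\Big\}.$$

This bound is unconditional. We then show that its exponent is optimal among polynomial-time algorithms whenever $k\le m$ or $n\le m^2$, assuming that a non-Gaussian component analysis problem is hard below its low-degree threshold. The main ingredients are a new sum-of-squares certificate for random matrices and a reduction from one hidden direction to many that preserves the exponent of the sample size.

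## I. Introduction

Many prediction tasks consist of filling in a binary table whose rows are approximately repeated. Users with the same taste like the same items, and patients with the same condition show the same symptoms. Goldman, Rivest and Schapire [1] formalized this as learning a binary relation: the entries of an $n\times m$ matrix with $k$ row types are revealed one at a time, and the learner guesses each entry before seeing it. Goldman and Warmuth [2] extended the model to noisy, or "non-pure", relations. They gave a nearly optimal algorithm that takes exponential time and a weaker one that takes polynomial time.

In this paper, we ask how much of this gap is necessary. We allow an arbitrary matrix and an arbitrary order, and count mistakes in excess of those of the best matrix with $k$ row types. It is convenient to write this regret as $n\sqrt{ms}$, where $s$ acts as the number of parameters that the learner pays for in each row. Exponential weights achieves $s=\log k+km/n$. To our knowledge, the best published efficient bound is $s=k+km/n$, up to logarithms [3]–[5]. The two are far apart when there are many more objects than attributes.

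Our contributions are the following.

- We give a polynomial-time learner that achieves $s=O(s^*\log m)$. The first and third terms of the minimum in $s^*$ come from familiar moment and inner-product arguments. The middle term requires a new certificate, and can be polynomially smaller than what either argument gives.
- We prove a matching conditional lower bound for $\min\{k,\sqrt n\}\le m$. It applies to all polynomial-time learners, including randomized and improper ones. The assumption concerns detecting a single hidden direction in Gaussian data, and we prove the corresponding low-degree bound.

Together, these results determine the polynomial-time regret exponent outside the corner where both $k>m$ and $n>m^2$. In that corner we prove only the upper bound.

Section II reviews related work, and Section III states the model and summarizes the results. Section IV presents the lower bounds and Section V the algorithm. Section VI contains the proofs, and Section VII lists remaining questions.

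## II. Related Work

### A. Online matrix prediction

Without noise, halving makes $O(km+n\log k)$ mistakes, while the efficient algorithm of [2] makes $O(km+n\sqrt{m\log k})$. A matrix with $k$ row types has max-norm at most $\sqrt k$, so norm-based algorithms [3]–[5] have regret $\tilde O(\sqrt{k(n+m)nm})$ over the whole matrix.

Our learner uses random playout [3], [6], which Rakhlin and Sridharan [7] combined with semidefinite hierarchies. That framework is not new. Our contribution is the bound on the value of the relaxation. A computational lower bound on regret for a different problem, online local learning, appears in [8].

### B. Certificates for random matrices

Sum-of-squares proofs can certify the $2q$-th moments of a random point cloud once it has about $m^q$ points. This underlies work on hypercontractive norms [9], mixture models [10], [11] and robust sparse PCA [12]. We use this argument for the term $k^{1/(t-1)}$. Our new certificate applies when $n$ lies between consecutive powers of $m$. It applies Cauchy–Schwarz and then rearranges tensor factors, a device used for tensor decomposition in [13], [14].

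### C. Hidden non-Gaussian directions

Diakonikolas, Kane and Stewart [15] obtained hard instances by hiding a moment-matching Gaussian mixture, built from a quadrature rule, along a random direction. Our testing problem is of this kind. Low-degree analyses of such problems appear in [12], [16], [17], and of clustering in [18]. These works treat particular stochastic models. Our reduction connects the one-direction problem to worst-case regret with many row types. It includes an amplification step in the spirit of hardness self-amplification [19].

## III. Model and Main Results

### A. Model

An adversary presents each entry of $Y\in\{\pm1\}^{n\times m}$ once. At entry $(i,j)$, the learner chooses $\hat y_{ij}\in[-1,1]$, guesses $+1$ with probability $(1+\hat y_{ij})/2$, and then sees $Y_{ij}$. The order and labels may depend on the past, but not on the learner's current coins.

Let $\mathcal U_k$ be the set of sign matrices with at most $k$ distinct rows, and put $\operatorname{val}(Y)=\max_{U\in\mathcal U_k}\langle Y,U\rangle$. The regret is the expected number of mistakes minus the Hamming distance from $Y$ to $\mathcal U_k$:

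$$\operatorname{Reg}=\frac12\,\mathbb E\Big[\operatorname{val}(Y)-\sum_{i,j}\hat y_{ij}Y_{ij}\Big].$$

We call $\hat y_{ij}Y_{ij}$ the learner's *gain* at that entry. Throughout, $m\ge2$, $2\le k\le n$, and $m^{t-1}<n\le m^t$ for a fixed integer $t\ge1$.

### B. Main Results

Define

$$s_1=k^{1/(t-1)},\qquad s_2=\sqrt m\,(k^2/n)^{1/(2t)},\qquad s_3=\sqrt m,$$

with $s_1=\infty$ if $t=1$. Thus $s^*=km/n+\min\{s_1,s_2,s_3\}$. Table I lists the bounds. The three certificates are different analyses of one algorithm.

**Table I.** The value of $s$ in the regret $n\sqrt{ms}$, up to logarithms.

| | $s$ | runtime | remark |
|---|---|---|---|
| statistical lower bound | $1+km/n$ | any | attained by exponential weights |
| norm-based methods | $k+km/n$ | polynomial | [3]–[5] |
| moment certificate | $s_1$ | polynomial | $t\ge2$ |
| crossed certificate | $s_2$ | polynomial | $t\ge2$ and $k^2\le n$ |
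| pairwise certificate | $s_3+km/n$ | polynomial | |
| computational lower bound | $s^*m^{-\epsilon}$ | polynomial | Conjecture 1 and $\min\{k,\sqrt n\}\le m$ |

To see the trade-off, fix $k\le\sqrt m$ and let $n$ grow past $m$. The cost $s^*$ stays at $k^{1/(t-1)}$ from $n=m^{t-1}$ until $n=m^t/k^{2/(t-1)}$. It then decreases like $n^{-1/(2t)}$ and reaches the next plateau, $k^{1/t}$, at $n=m^t$.

For example, take $n=m^{3/2}$ and $k=m^{1/2}$. With unlimited computation, the regret per row is about $m^{1/2}$. Norm-based methods, the best moment certificate and the pairwise certificate all give $m^{3/4}$. Our algorithm achieves $m^{11/16}$, and under Conjecture 1 no polynomial-time algorithm has a smaller exponent.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $L=\ln(2m)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $t$.

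The matrix $G$ is uniform on $\{\pm1\}^{n\times m}$ and has rows $g_i$. For $T\subseteq[m]$, let $x_T=\prod_{j\in T}x_j$ and $g_{i,T}=\prod_{j\in T}g_{ij}$. For a function on the cube, $\|f\|_2$ is its $L^2$ norm under the uniform measure. Algorithms with Gaussian inputs use real arithmetic.

## IV. Lower Bounds

We first record the standard bound that holds without any restriction on time.

**Proposition 1.** *Every learner has regret at least $\frac16n\sqrt{m(1+km/n)}$ on some matrix.*

The computational bound starts from the following testing problem. Fix $t\ge2$. Let $a_1,\dots,a_{2t}$ and $w_1,\dots,w_{2t}>0$ be the Gauss–Hermite nodes and weights, which integrate polynomials of degree at most $4t-1$ exactly against $\mathcal N(0,1)$. Let $\ell_u$ be the Lagrange basis polynomials of these nodes. For positive integers $\kappa$ and $s$, define

$$\pi=\frac{\delta_{4\sqrt s}+\delta_{-4\sqrt s}}{2\kappa}+\sum_{u=1}^{2t}\Big(w_u-\frac{\ell_u(4\sqrt s)+\ell_u(-4\sqrt s)}{2\kappa}\Big)\delta_{a_u}.\tag{1}$$

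The even part of $\ell_u$ has degree at most $2t-2$. Hence there is a constant $C_0=C_0(t)$ such that the coefficient of $\delta_{a_u}$ is at least $w_u/2$ whenever $\kappa\ge C_0s^{t-1}$. By Lagrange interpolation, $\pi$ is then a probability measure whose first $2t-1$ moments are Gaussian.

Let $A_\rho$ be the law of $\rho a+\sqrt{1-\rho^2}\,\zeta$, where $a\sim\pi$ and $\zeta\sim\mathcal N(0,1)$ are independent. For a unit vector $v\in\mathbb R^d$, let $\mathsf P_{\rho,v}$ have law $A_\rho$ along $v$ and an independent standard Gaussian component on $v^\perp$. The task is to distinguish $N$ samples of $\mathcal N(0,I_d)$ from $N$ samples of $\mathsf P_{1/2,v}$, where $v$ is hidden and uniformly random.

**Conjecture 1.** *Fix $t\ge2$ and $0<\delta<1/2$. Along any sequence of parameters with $d\to\infty$ and*

$$\kappa\ge C_0s^{t-1},\qquad \kappa^2\le N\le\min\Big\{d^{t+1},\ \kappa^2\big(d^{1-\delta}/s^2\big)^t\Big\},\tag{2}$$

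*no randomized polynomial-time test has error probability at most $1/4$ under both hypotheses.*

This is the usual low-degree prediction [16], [17], [20], specialized to (1). Each mixture component has variance $3/4$ along $v$, far from the nearly noiseless regime in which lattice methods are known to work. The next proposition is evidence for the conjecture, not a proof of it.

**Proposition 2.** *Under (2), the projection of the likelihood ratio onto polynomials of degree at most $d^{\delta/2}$ has norm $1+o(1)$ in $L^2$ of the null distribution.*

**Theorem 1.** *Assume Conjecture 1. Fix $t\ge1$, $\epsilon>0$ and a polynomial-time learner. For all sufficiently large $m$, and all $n,k$ as in Section III with $\min\{k,\sqrt n\}\le m$, there is a fixed matrix, presented row by row, on which*

$$\operatorname{Reg}\ge c\,n\sqrt{ms^*}\;m^{-\epsilon}.$$

*Here $c>0$ is an absolute constant.*

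The proof plants $\kappa$ orthogonal directions, so that a constant fraction of the rows have a large coordinate along one of them. A hybrid argument over whole matrices would lose a factor $\kappa$ in advantage, and recovering it by repetition would use too many samples. We instead apply the hybrid argument to a single row, with the learner's history held fixed. A gap of order $1/\kappa$ can then be verified with about $\kappa^2\le n$ additional samples.

## V. Semidefinite Method

The algorithm relaxes the description of one group of identical rows. The variables $z\in\{0,1\}^n$ indicate its members, and $x\in\{\pm1\}^m$ is their common row. Put $K=n/(2k)$.

Consider polynomials of degree at most $2t+2$ in $(z,x)$, modulo $z_i^2=z_i$ and $x_j^2=1$. Let $\mathcal P$ be the set of linear functionals $\tilde{\mathbb E}$ on these polynomials satisfying

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\ \ (\deg f\le t+1),\qquad \tilde{\mathbb E}z_i=\frac1{2k},\qquad \tilde{\mathbb E}\Big(\sum_iz_i\Big)^2\le4K^2.\tag{3}$$

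Define

$$F(Y)=\max_{\tilde{\mathbb E}\in\mathcal P}\ 2k\,\tilde{\mathbb E}\sum_{i,j}Y_{ij}z_ix_j.$$

This is a bounded semidefinite program of size $(n+m)^{O(t)}$. It is strictly feasible, as witnessed by independent $z_i\sim\operatorname{Bernoulli}(1/(2k))$ and uniform $x$. Its value can therefore be computed to inverse-polynomial accuracy in polynomial time.

> **Algorithm 1: Semidefinite Method** (at each requested entry)
>
> 1. Fill every other unrevealed entry with a fresh uniform sign.
> 2. Let $Y^+$ and $Y^-$ be the completed matrices with the requested entry set to $+1$ and $-1$.
> 3. Compute $F(Y^+)$ and $F(Y^-)$ to accuracy $1/(nm)$.
> 4. Output $\hat y=\frac12\big(F(Y^+)-F(Y^-)\big)$, clipped to $[-1,1]$.

**Theorem 2.** *Algorithm 1 runs in time $(n+m)^{O(t)}$. Against every adversary,*

$$\operatorname{Reg}\le\tfrac12\,\mathbb EF(G)+1\lesssim n\sqrt{ms^*L}.$$

The second inequality is the main part. It amounts to certifying that no $K$ rows of a random matrix have a large correlation with a common sign vector.

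The crossed certificate is easiest to describe for $t=2$. Cauchy–Schwarz leads to the polynomial

$$\sum_{a\ne c}z_az_c\langle g_a,g_c\rangle\langle g_a,x\rangle\langle g_c,x\rangle,$$

which is a quadratic form in $z\otimes x$. Pairing $z_a$ with $\langle g_a,x\rangle$ represents it by a matrix of norm about $mn$. We pair $z_a$ with $\langle g_c,x\rangle$ instead. After terms that repeat a column within a row are removed, the norm is about $m\sqrt n$.

For general $t\ge2$, let $W_i$ have rows indexed by $j\in[m]$ and columns indexed by the $(t-1)$-subsets $T$ of $[m]$, with

$$W_i[j,T]=g_{i,T\cup\{j\}}\,\mathbf 1\{j\notin T\}.$$

Let $M$ be the symmetric block matrix with $M_{aa}=0$ and $M_{ac}=W_c^\top W_a$ for $a\ne c$. The order of the two factors is essential.

**Lemma 1.** *For $m\ge t\ge2$ and $m^{t-1}<n\le m^t$, we have $\mathbb E\|M\|\lesssim\sqrt{nm^t}\,L^{3/2}$.*

**Comparison to previous work.** For $n\ge m$, Theorem 2 replaces the cost $k$ of [3]–[5] by $s^*$. The $2t$-th moment argument of [9]–[12] gives the cost $(km^t/n)^{1/t}$. The crossed certificate improves that by a factor $(m^t/n)^{1/(2t)}$.

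## VI. Proofs

### A. Proof of Proposition 1

On the random matrix $G$, every learner has expected gain zero. So some matrix forces regret at least $\frac12\mathbb E\operatorname{val}(G)$.

A sum of $q$ random signs has expected absolute value at least $\sqrt{q/2}$. The two types $\pm\mathbf 1$ thus give $\mathbb E\operatorname{val}(G)\ge n\sqrt{m/2}$. Alternatively, divide the rows into $k$ fixed groups of size at least $n/(2k)$ and take column majorities within each group. This gives $\mathbb E\operatorname{val}(G)\ge\frac12m\sqrt{nk}$. The larger of these two bounds implies the claim. ∎

### B. Proof of Proposition 2

Let $h_q$ be the orthonormal Hermite polynomials, and let $\hat A_q=\int h_q\,dA_{1/2}=2^{-q}\int h_q\,d\pi$. Then $\hat A_q=0$ for $1\le q<2t$. The formula $h_q(y)=\mathbb E(y+\mathrm i\zeta)^q/\sqrt{q!}$ gives $|h_q(y)|\le(2+2|y|)^q$. By (1) and exactness of the quadrature, there is a constant $C=C(t)$ such that

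$$|\hat A_q|\le\frac{(C\sqrt s)^q}{\kappa}+C^q\,\mathbf 1\{q\ge4t\}\qquad(q\ge2t).$$

Let $\theta=\langle v,v'\rangle$ for independent uniform unit vectors, and put $D=\lfloor d^{\delta/2}\rfloor$. Under the null, $h_q(\langle v,\cdot\rangle)$ and $h_q(\langle v',\cdot\rangle)$ have inner product $\theta^q$. The squared norm in question is therefore the expectation of the series $(1+\sum_{q\ge1}\hat A_q^2\theta^q)^N$, truncated at degree $D$.

Since $0\le\mathbb E\theta^q\le(D/d)^{q/2}$ for $q\le D$, this squared norm lies between $1$ and

$$\exp\Big(N\sum_{q=2t}^D\hat A_q^2(D/d)^{q/2}\Big).$$

Condition (2) implies $s^2\le d^{1-\delta}$, so the resulting geometric series have ratio $o(1)$. The exponent is at most a constant times

$$\frac N{\kappa^2}\Big(\frac{s^2D}{d}\Big)^t+N\Big(\frac Dd\Big)^{2t}\le d^{-\delta t/2}+d^{1-t+\delta t}=o(1).\qquad∎$$

### C. Proof of Theorem 1

We first show that a test with small power suffices, provided its false alarms are much rarer.

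**Lemma 2.** *Suppose $\kappa\ge C_0s^{t-1}$ and $\max\{d,\kappa^2\}\le N_0\le d^{O(1)}$. Let $\varphi$ be a polynomial-time test on $N_0$ samples. Suppose it accepts Gaussian samples with probability $d^{-\omega(1)}$, and accepts samples of $\mathsf P_{1/4,v}$ with probability at least $d^{-O(1)}$ for every $v$. Then a polynomial-time test on $2N_0$ samples distinguishes $\mathsf P_{1/2,v}$ from the Gaussian with both errors at most $1/4$.*

*Proof.* One trial proceeds as follows. Replace every input $g$ by $\frac12g+\frac{\sqrt3}2g'$, with fresh standard Gaussian $g'$. Keep each vector with probability $1/2$. If exactly $N_0$ remain, shuffle them and run $\varphi$, and otherwise reject. We run polynomially many trials on the same input and accept if any trial accepts. Under the null, the acceptance probability is $o(1)$ by a union bound.

Under the alternative, the replacement turns $\mathsf P_{1/2,v}$ into $\mathsf P_{1/4,v}$ and preserves each sample's latent atom of $\pi$. Call the vector of atom counts the *profile*. There are at most $(N_0+1)^{2t+2}$ profiles of $N_0$ samples. Hence some profile $\nu$ both has probability $d^{-O(1)}$ and makes $\varphi$ accept with conditional probability $d^{-O(1)}$.

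Every atom has mass $\pi_u\gtrsim1/\kappa$, so $N_0\pi_u\gtrsim\sqrt d$. Bernstein's inequality then forces

$$|\nu_u-N_0\pi_u|=O\big(\sqrt{N_0\pi_u\ln d}\big).$$

With probability $1-o(1)$, the input counts $N_u$ satisfy $|N_u-2N_0\pi_u|\le\sqrt{N_0\pi_u\ln d}$. Condition on $v$ and on input atoms with this property. By Stirling's formula, $\Pr[\operatorname{Bin}(N_u,1/2)=\nu_u]\ge d^{-O(1)}$ for every $u$. So a trial accepts with probability at least some $\beta=d^{-O(1)}$, on average over the Gaussian noise in the input.

It remains to remove this averaging. Under our conditioning, the inputs and their replacements are affine images of standard Gaussian vectors $\omega$ and $\omega'$. In a basis containing $v$, their coordinate pairs are independent and have correlations in $[0,1/2]$. For such vectors, Borell's reverse hypercontractive inequality [21] states that

$$\mathbb E[f(\omega)f'(\omega')]\ge\big(\mathbb E\sqrt f\big)^2\big(\mathbb E\sqrt{f'}\big)^2\qquad(f,f'\ge0).$$

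Let $f'$ be the acceptance probability given $\omega'$. Let $f$ be the indicator of the set $\mathcal B$ of inputs on which a trial accepts with probability less than $\beta^2/10$. Since $\sqrt{f'}\ge f'$, we get $\Pr[\mathcal B]\beta^2/10\ge\Pr[\mathcal B]^2\beta^2$. Thus $\Pr[\mathcal B]\le1/10$, and $\lceil100/\beta^2\rceil$ trials suffice. ∎

We now prove the theorem in four steps. We may assume $\epsilon<1/2$.

**Step 1: parameters.** If $t=1$, then $s_2=k\sqrt{m/n}\le km/n$, and Proposition 1 applies. Let $t\ge2$ and $s_0=\min\{s_1,s_2,s_3\}$. Proposition 1 accounts for the term $km/n$, and also for $s_0$ when $s_0\le m^{2\epsilon}$. Otherwise, set

$$s=\lfloor s_0m^{-\epsilon}\rfloor,\qquad \kappa=\big\lfloor\tfrac12\min\{k,\sqrt n\}\big\rfloor,\qquad d=m-\kappa+1.$$

Then $s\to\infty$ and $d\ge m/2$. Suppose that, along a sequence with $m\to\infty$, the learner has regret at most $R=n\sqrt{ms}/500$ on every fixed matrix presented row by row. It suffices to contradict Conjecture 1.

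Let $J=\lceil\kappa^2\ln^2m\rceil$, $N_0=n+J$ and $N=2N_0$. The bounds $s_0\le s_1$ and $s_0\le s_3$ give $s^{t-1}\le m^{-\epsilon}\min\{k,\sqrt n\}$. The bound $s_0\le\min\{s_2,s_3\}$ gives

$$n\le16\kappa^2\big(m^{1-2\epsilon}/s^2\big)^t.$$

Since $\kappa^2\le N=O(n\ln^2m)$, condition (2) holds with $\delta=\epsilon$ for large $m$.

We run the learner from scratch at each entry, on the past labels and with fresh coins. Its conditional mean prediction is then a fixed function $\bar y$ of those labels. The assumed guarantee says that $\sum\bar y_{ij}Y_{ij}\ge\operatorname{val}(Y)-2R$ for every $Y$. It therefore continues to hold in expectation when labels depend on earlier predictions.

**Step 2: rows close to few types.** Let $v_1,\dots,v_\kappa$ be a uniformly random orthonormal frame in $\mathbb R^m$. For $S\subseteq[\kappa]$, let $\mathsf D_S$ have independent coordinates of law $A_{1/4}$ along the $v_c$ with $c\in S$, and an independent standard Gaussian component on their orthogonal complement. Call $g$ *good* if

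$$\max_c|\langle\operatorname{sign}g,\operatorname{sign}v_c\rangle|\ge\sqrt{ms}/15.$$

We claim that $g\sim\mathsf D_{[\kappa]}$ is good with probability at least $1/4$, averaged over the frame.

By (1), each of the $\kappa$ planted coordinates has absolute value at least $\sqrt s$ with probability at least $1/(2\kappa)$. Also, $\mathbb E\|g\|^2=m$. So with probability at least $1-e^{-1/2}-1/9>0.28$, some $v\in\{\pm v_c\}$ satisfies

$$\theta:=\langle v,g\rangle/\|g\|\ge\tfrac13\sqrt{s/m}.$$

Condition on the planted coordinates and on $\|g\|$. By rotational invariance, $(v,g/\|g\|)$ is a uniform pair of unit vectors with inner product $\theta$. It has the law of the directions of $(a,b+\lambda a)$, where $a,b$ are independent standard Gaussian vectors,

$$\lambda=\frac{\theta}{\sqrt{1-\theta^2}}\frac{\|b^\perp\|}{\|a\|}-\frac{\langle a,b\rangle}{\|a\|^2},$$

and $b^\perp$ is the part of $b$ orthogonal to $a$. Since $s\to\infty$, we have $\lambda\ge\lambda_0:=\frac16\sqrt{s/m}$ with probability $1-o(1)$.

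The sum $\sum_j\operatorname{sign}(a_j)\operatorname{sign}(b_j+\lambda a_j)$ is nondecreasing in $\lambda$. At $\lambda_0$, its variance is at most $m$ and its mean is at least $m\lambda_0/2=\sqrt{ms}/12$, because each term has mean $\arctan(\lambda_0)/(2\arctan1)$. Chebyshev's inequality proves the claim.

**Step 3: the learner recognizes planted rows.** For each row, draw $g\sim\mathsf D_{[\kappa]}$ and present its signs in order. If the learner's running gain within the row reaches $4\sqrt m$, declare the row *caught* and fill its remaining entries with uniform signs.

The expected gain in each row is at most $4\sqrt m+1\le5\sqrt m$. Now compare with the $2\kappa\le k$ types $\pm\operatorname{sign}v_c$. Under its best type, every row contributes a nonnegative amount to the value. A good row that is not caught contributes at least $\sqrt{ms}/15$. If $\bar p$ is the probability that a uniformly chosen row is caught, then

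$$2R\ge n\big(\tfrac14-\bar p\big)\frac{\sqrt{ms}}{15}-5n\sqrt m.$$

Hence $\bar p\ge1/8$ for large $m$.

Choose $i\in[n]$ uniformly, and let $h$ be the labels of the first $i-1$ rows. Given $h$ and the frame, let $p_c$ be the probability that a fresh vector from $\mathsf D_{[c]}$ is caught when played as row $i$. Then $\mathbb Ep_\kappa=\bar p$. Under $\mathsf D_\emptyset$, the running gain is a martingale with increments bounded by one. Kolmogorov's inequality gives $p_0\le1/16$.

For uniform $c\in[\kappa]$, it follows that $\mathbb E[p_c-p_{c-1}]\ge1/(16\kappa)$. The difference is at most one, so

$$\Pr\Big[p_c-p_{c-1}\ge\frac1{32\kappa}\Big]\ge\frac1{32\kappa}.\tag{4}$$

**Step 4: the test.** Given $N_0$ samples in $\mathbb R^d$, choose $i\in[n]$, $c\in[\kappa]$ and an orthogonal matrix $O\in\mathbb R^{m\times m}$ uniformly and independently.

For $S\subseteq[\kappa]\setminus\{c\}$, define the *$S$-lift* of a vector as follows. Append $\kappa-1$ independent coordinates indexed by $[\kappa]\setminus\{c\}$, with law $A_{1/4}$ on $S$ and $\mathcal N(0,1)$ elsewhere, and then apply $O$. The images of $v$ and of the appended axes form a uniform frame, independent of $c$. Relative to this frame, the lift sends $\mathsf P_{1/4,v}$ to $\mathsf D_{S\cup\{c\}}$ and the standard Gaussian to $\mathsf D_S$.

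The test $\varphi$ does the following.

1. Lift $i-1$ inputs with $S=[\kappa]\setminus\{c\}$, and play them as in Step 3 to obtain $h$.
2. Lift $J$ other inputs with $S=[c-1]$. Play each separately as row $i$ after the same history $h$. Let $\hat p$ be the fraction caught.
3. Repeat item 2 with $J$ freshly generated Gaussian vectors, obtaining $\hat p'$.
4. Accept if $\hat p-\hat p'\ge1/(64\kappa)$.

Under the null, $\hat p$ and $\hat p'$ have the same conditional mean. By Hoeffding's inequality, $\varphi$ accepts with probability $\exp(-\Omega(\ln^2m))$. Under $\mathsf P_{1/4,v}$, their conditional means are $p_c$ and $p_{c-1}$. By (4) and Hoeffding's inequality, $\varphi$ accepts with probability at least $1/(64\kappa)$, for every $v$.

Lemma 2 now contradicts Conjecture 1. The test needs no advice: false alarms are superpolynomially rare, so it can try all polynomially many values of $n$ and $k$. ∎

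### D. Proof of Lemma 1

We use the following bound [22]. If $Z_i$ are independent positive semidefinite matrices of dimension $D$, then for an absolute constant $C$,

$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\Big\|\sum_i\mathbb EZ_i\Big\|+C\ln(2D)\,\mathbb E\max_i\|Z_i\|.\tag{5}$$

For $q\le t$, let $V_q$ be the matrix with entries $g_{i,T}$, where $i\in[n]$ and $|T|\le q$. Its rows are independent, have identity second-moment matrix, and have squared norm at most $2m^q$. So (5) gives

$$\mathbb E\|V_q\|^2\lesssim n+m^qL.\tag{6}$$

Let $\gamma=\max_{a\ne c}|\langle g_a,g_c\rangle|$. By Hoeffding's inequality, $\gamma^2\lesssim mL$ except with probability $m^{-2t}$. On the exceptional event we use $\gamma\le m$ and $\|V_{t-1}\|^2\le2nm^{t-1}$. Since $n>m^{t-1}$, we obtain

$$\mathbb E\gamma\lesssim\sqrt{mL},\qquad \mathbb E\big[(\gamma^2+m)\|V_{t-1}\|^2\big]\lesssim mnL^2.\tag{7}$$

Estimates (6) and (7) also hold for $t=1$.

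For a partition $[n]=I\sqcup I'$, let $M_{I,I'}$ retain only the blocks in $I\times I'$. The diagonal blocks of $M$ vanish, so $M$ is four times the average of $M_{I,I'}$ over all partitions. It suffices to treat one fixed partition.

For $a\in I$, let $R_a=[W_c^\top W_a]_{c\in I'}$ be the corresponding block row. Then $\|M_{I,I'}\|^2=\|\sum_aR_a^\top R_a\|$. The summands are independent given the rows in $I'$. We bound the two terms of (5) under this conditioning.

**The mean.** For a block vector $\psi=(\psi_c)_{c\in I'}$, put $B(S,T')=\sum_{c\in I'}g_{c,S}\psi_c[T']$, where $|S|=t$ and $|T'|=t-1$. Then

$$(R_a\psi)[T]=\sum_{j\notin T}\ \sum_{T'\not\ni j}g_{a,T'\cup\{j\}}\,B(T\cup\{j\},T').$$

The monomials in $g_a$ are orthonormal, and each occurs at most $t$ times in this sum. Each $S$ arises as $T\cup\{j\}$ in $t$ ways. Therefore

$$\mathbb E_{g_a}\|R_a\psi\|^2\le t^2\sum_{S,T'}B(S,T')^2\le t^2\|V_t\|^2\|\psi\|^2.\tag{8}$$

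**The maximum.** Counting the sets $T$ that avoid one or two given indices gives

$$W_aW_a^\top=\binom{m-2}{t-1}g_ag_a^\top+\binom{m-2}{t-2}I_m.$$

For a unit vector $\eta$ indexed by $(t-1)$-sets, it follows that

$$\|R_a^\top\eta\|^2\le m^{t-1}\sum_{c\in I'}(g_a^\top W_c\eta)^2+m^{t-2}\sum_{c\in I'}\|W_c\eta\|^2.$$

Since $(W_c\eta)_j=g_{cj}\sum_{T\not\ni j}g_{c,T}\eta_T$, the last sum is at most $m\|V_{t-1}\|^2$. For the first sum, write

$$g_a^\top W_c\eta=\langle g_a,g_c\rangle\sum_{|T|=t-1}\eta_Tg_{c,T}-\sum_{|T''|=t-2}\eta'_{T''}g_{c,T''},$$

where $\eta'_{T''}=\sum_{j\notin T''}g_{aj}\eta_{T''\cup\{j\}}$. Cauchy–Schwarz gives $\|\eta'\|^2\le tm$. So the first sum is at most $2(\gamma^2+tm)\|V_{t-1}\|^2$, and

$$\max_a\|R_a\|^2\lesssim m^{t-1}(\gamma^2+m)\|V_{t-1}\|^2.\tag{9}$$

Substitute (8) and (9) into (5), remove the conditioning, and use (6) and (7). This yields

$$\mathbb E\|M_{I,I'}\|^2\lesssim n(n+m^tL)+nm^tL^3\lesssim nm^tL^3.\qquad∎$$

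### E. Proof of Theorem 2

We use three consequences of positivity in (3). For polynomial vectors $u,u'$ of degree at most $t+1$, a symmetric matrix $Q$, and a polynomial $f$ of degree at most $t$,

$$\tilde{\mathbb E}\,u^\top Qu\le\|Q\|\,\tilde{\mathbb E}\|u\|^2,\qquad
\big(\tilde{\mathbb E}\langle u,u'\rangle\big)^2\le\tilde{\mathbb E}\|u\|^2\,\tilde{\mathbb E}\|u'\|^2,\qquad
0\le\tilde{\mathbb E}z_if^2\le\tilde{\mathbb E}f^2.\tag{10}$$

The last holds because $z_i$ and $1-z_i$ are their own squares.

**Reduction to a random matrix.** The rows of any $U\in\mathcal U_k$ can be divided into $2k$ possibly empty groups of identical rows, each of size at most $\lceil n/k\rceil\le4K$. Let $(z,x)$ describe a uniformly chosen group. Its law satisfies (3), and $2k\,\mathbb Ez_ix_j=U_{ij}$. Hence $F\ge\operatorname{val}$.

Next, $\tilde{\mathbb E}z_i(1\pm x_j)^2\ge0$ gives $|2k\,\tilde{\mathbb E}z_ix_j|\le1$. So flipping one entry changes $F$ by at most two, and clipping can only reduce the numerical error.

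Let $\Phi$ be the expectation of $F$ when the unrevealed entries are filled uniformly. Revealing a label $y$ changes $\Phi$ by $\frac y2\mathbb E[F(Y^+)-F(Y^-)]$. This is the learner's conditional expected gain, up to $1/(nm)$. Initially $\Phi=\mathbb EF(G)$, and finally $\Phi=F(Y)\ge\operatorname{val}(Y)$. Summing over the entries proves the first inequality of the theorem.

**Preliminaries for the certificates.** We may assume $m\ge t$, since otherwise $nm=O(1)$. Fix $G$ and a maximizing $\tilde{\mathbb E}$. Put $P_i=\langle g_i,x\rangle/\sqrt m$. For a polynomial $f(p)$ of degree at most $2t$, define

$$\Lambda(f)=\frac1K\,\tilde{\mathbb E}\sum_iz_if(P_i).$$

Then $\Lambda(1)=1$ and

$$F(G)=n\sqrt m\,\Lambda(p).\tag{11}$$

Nonnegative univariate polynomials are sums of squares, so $\Lambda$ respects pointwise inequalities. Young's inequality therefore gives

$$|\Lambda(p^q)|\le\Lambda(p^r)^{q/r}\qquad(1\le q\le r\le2t,\ r\text{ even}).\tag{12}$$

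If $f$ has degree at most $q\le t$ on $\{\pm1\}^m$, then the vector $(f(g_i\circ x))_i$ is $V_q$ applied to $(\hat f(T)x_T)_T$. The latter has squared norm $\|f\|_2^2$. By (10),

$$\tilde{\mathbb E}\sum_iz_if(g_i\circ x)^2\le\|V_q\|^2\|f\|_2^2.\tag{13}$$

**Moment certificate.** Apply (13) to $f(y)=(\sum_jy_j/\sqrt m)^q$, which has $\|f\|_2\lesssim1$. By (6), (12) and Jensen's inequality,

$$\mathbb E\Lambda(p)\lesssim\big(k(1+m^qL/n)\big)^{1/(2q)}.\tag{14}$$

For $t=1$, taking $q=1$ gives $\sqrt{Lkm/n}$ and proves the theorem. For $t\ge2$, taking $q=t-1$ gives $\mathbb E\Lambda(p)\lesssim\sqrt{Ls_1}$.

**Pairwise certificate.** By (10), $\tilde{\mathbb E}z_az_c\ge0$. Cauchy–Schwarz and (3) give

$$K^2\Lambda(p)^2\le\tilde{\mathbb E}\Big\|\sum_iz_ig_i\Big\|^2\le mK+4K^2\gamma.$$

By (7),

$$\mathbb E\Lambda(p)\lesssim\sqrt{L(km/n+s_3)}.\tag{15}$$

**Crossed certificate.** If $k^2>n$, then $s_2>s_3$ and nothing more is needed. So assume $t\ge2$ and $k^2\le n$, which implies $1\le s_2\le\sqrt m$.

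Let $b\in\{0,1\}$ be the parity of $t$. Put $r=t+b$ and $\mu=\Lambda(p^r)^{1/r}$. By (12), it suffices to bound $\mathbb E\mu$. Define

$$\sigma_i=z_iP_i^b,\qquad X=m^{-(t-1)/2}(x_T)_{|T|=t-1},\qquad \phi=\sum_i\sigma_iW_iX.$$

Here $\|X\|^2$ is a constant at most one. Both $\phi$ and $\sigma\otimes X$ have degree at most $t+1$.

We first bound $\tilde{\mathbb E}\|\phi\|^2$ from below. On the cube, the elementary symmetric polynomials satisfy

$$e_1e_q=(q+1)e_{q+1}+(m-q+1)e_{q-1}.$$

Thus $q!\,e_q/m^{q/2}=H_q(e_1/\sqrt m)$, where

$$H_0=1,\qquad H_1=p,\qquad H_{q+1}=pH_q-q\Big(1-\frac{q-1}m\Big)H_{q-1}.$$

In particular, $p^bH_t(p)$ is monic of even degree $r$ with coefficients $O(1)$. It is therefore at least $p^r/2-O(1)$ for all real $p$. Since $x^\top W_iX/\sqrt m=H_t(P_i)/(t-1)!$, we have

$$\frac{\tilde{\mathbb E}\langle\phi,x\rangle}{\sqrt m}=\frac{K\,\Lambda(p^bH_t)}{(t-1)!}\ge\frac K{(t-1)!}\Big(\frac{\mu^r}2-O(1)\Big).$$

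Cauchy–Schwarz gives

$$\mu^{2r}\lesssim1+K^{-2}\,\tilde{\mathbb E}\|\phi\|^2.\tag{16}$$

For the upper bound, expand

$$\|\phi\|^2=\sum_i\sigma_i^2\|W_iX\|^2+(\sigma\otimes X)^\top M(\sigma\otimes X).$$

By (10) and (12), the second term contributes at most $\|M\|K\mu^{2b}$. The first equals $\sum_j\sum_iz_if_j(g_i\circ x)^2$, where

$$f_j(y)=\Big(\frac{\sum_ly_l}{\sqrt m}\Big)^b\ m^{-(t-1)/2}\sum_{|T|=t-1,\ j\notin T}y_T.$$

This polynomial has degree at most $r-1$. Each of its two factors has $L^2$ norm at most one. Bonami's inequality, $\|f\|_4\le3^{\deg(f)/2}\|f\|_2$, therefore gives $\|f_j\|_2\lesssim1$. By (13), the first term contributes $O(m\|V_{r-1}\|^2)$.

Substitute these bounds into (16), solve for $\mu$, and apply Jensen's inequality:

$$\mathbb E\mu\lesssim1+\Big(\frac{m\,\mathbb E\|V_{r-1}\|^2}{K^2}\Big)^{1/(2r)}+\Big(\frac{\mathbb E\|M\|}{K}\Big)^{1/(2t)}.\tag{17}$$

Note that $s_2^t=m^{t/2}k/\sqrt n$. Lemma 1 gives $\mathbb E\|M\|/K\lesssim L^{3/2}s_2^t$. For the middle term we use (6) in two cases.

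- If $t$ is even, the expression in parentheses is $O(Lmk^2/n)$. This is $O(Ls_2^t)$, because $k^2\le n$ and $t\ge2$.
- If $t$ is odd, the expression is $O(Lm^{t+1}k^2/n^2)=O(Ls_2^{2t}m/n)$. Here $t\ge3$, so $s_2^{t-1}\le m^{(t-1)/2}\le m^{t-2}\le n/m$. The expression is therefore $O(Ls_2^{t+1})$.

In both cases it is $O(Ls_2^r)$, and (17) yields $\mathbb E\Lambda(p)\lesssim\sqrt{Ls_2}$. Together with (11), (14) and (15), this proves $\mathbb EF(G)\lesssim n\sqrt{ms^*L}$. ∎

## VII. Concluding Remarks

Under Conjecture 1, the optimal polynomial-time regret for noisy binary relations is $n\sqrt{ms^*}$, up to arbitrarily small powers of $m$, whenever $k\le m$ or $n\le m^2$. Three questions remain.

First, when $k>m$ and $n>m^2$, the planted directions can no longer be orthogonal, and we have not proved a matching lower bound. Second, our results concern worst-case regret over the whole matrix. They do not determine the best mistake bound when there are few or no noisy entries. Third, it would be valuable to base the same exponents on planted clique or a lattice assumption.
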